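\documentclass[aps,prl,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\jit}{\sigma_{\rm jit}}
\newcommand{\done}{\hfill$\square$}
\renewcommand{\Re}{\mathrm{Re}}

\begin{document}

\title{Narrowband power forced by the interspike interval histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much spike-timing variability is needed to erase the spectral peak of a population of independent neurons, drawn from a common ensemble, when the dependence between a cell's successive intervals is arbitrary. If the pooled intervals have a small coefficient of variation $c$ and the spike trains are long, we prove that the expected spectrum near the mean firing rate reaches at least $1/(\sqrt{12}\,c)-O(c)$ times the Poisson level. The constant is optimal, and as $c\to0$ it is approached only by cells that behave locally as clocks with uniformly spread periods. For renewal neurons and small $c$ we find the lowest peak exactly. A general histogram with $c\le1$ forces a tall peak precisely when the intervals lie close to multiples of one period, and we bound the forced height from both sides within a logarithmic factor that cannot be removed. The lower bounds extend, with an explicit factor, to arbitrarily coupled cells recorded with independent random gains.
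\end{abstract}

\maketitle

A rhythm in the local field potential (LFP) is commonly taken as a sign that neurons fire together \cite{buzsaki}, yet some seizures show narrowband rhythms with little spike synchrony \cite{alvarado,truccolo}. Gliske, Lim, Holman, Stacey and Fink \cite{gliske} proposed an explanation. The spectra of independent spike trains add \cite{lindner}, so nearly periodic cells give a spectral peak without any coordination. They computed this peak for independent Gaussian intervals, estimated how much variability it tolerates, and predicted that heterogeneity between cells damages it more than jitter within a cell. Real intervals, however, are made dependent by adaptation and by slow input \cite{adapt,colored}. Spectra have been calculated for refractory renewal neurons \cite{franklin}, for several nonrenewal models \cite{colored,threshold,droste}, and for heterogeneous periodic cells \cite{kirillov}. Each calculation concerns one model, and leaves open whether some other ordering of the same intervals would remove the peak.

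Here we show that no ordering can, provided the intervals have a small coefficient of variation and the trains are long. We find the lowest possible peak up to a vanishing error, and prove that heterogeneity is asymptotically the only way to reach it. We then determine which histograms force a tall peak, among all those with coefficient of variation at most one. The closest earlier idea known to us comes from random frequency modulation: for a single phasor, the second moment of the spectral line does not depend on the speed of the modulation \cite{anderson,kubo}. This suggests the constant $1/\sqrt{12}$. It does not apply directly to a spike train, whose spectrum has no second moment, whose harmonics interfere, and which may contain bursts and pauses of any size.

We begin with a toy example, which will turn out to be extremal. Write $e(x)=e^{2\pi ix}$. A train $t=(t_0<\dots<t_n)$ has intervals $\tau_k=t_k-t_{k-1}$ and Fourier transform $F(f)=\sum_k e(-ft_k)$. Time is measured in units of the mean interval of the population. Let each cell be exactly periodic, with a period $a$ drawn from the density $H_0/a$ on $[a_1,a_2]$. Unit mass and unit mean require $H_0\log(a_2/a_1)=H_0(a_2-a_1)=1$. The variance $c^2$ of the intervals then satisfies
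\begin{equation}
1+c^2=\frac{a_1+a_2}{2}=\frac1{2H_0}\coth\frac1{2H_0}.
\label{eq:H0}
\end{equation}
This defines $a_1$, $a_2$ and a strictly decreasing function
\[
H_0(c)=\frac1{\sqrt{12}\,c}+O(c).
\]
The expected energy spectral density per spike is
\[
H_0\int_{fa_1}^{fa_2}\frac{1}{n+1}\Big|\sum_{k=0}^n e(ky)\Big|^2\,\frac{dy}{y}.
\]
The Fej\'er kernel in this integral has unit mass per period and concentrates at the integers as $n\to\infty$. Suppose $H_0\ge4$, so that $a_2/a_1<4/3$, and let $f\ge1/2$. If the range of integration is shorter than one, the integral is at most $1+o(1)$, uniformly in $f$. Otherwise the kernel has mass at most $2f(a_2-a_1)$ on that range, and the integral is at most $2/3$. For $1/a_2<f<1/a_1$ the integral tends to one. The peak is therefore flat, and the supremum of the spectrum over $f\ge1/2$ tends to $H_0(c)$.

We now drop the model. A population consists of $N_C$ cells, each firing $n+1$ spikes according to any law, stationary or not. Brackets $\av{\cdot}$ denote the average over cells and over all randomness. The \emph{histogram} is the law of an interval $\tau$ chosen uniformly from the population. It has mean $1$ and variance $c^2$. Put
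\begin{equation}
R(f)=\frac{\av{|F(f)|^2}}{n+1},\qquad H=\max_{1/2\le f\le3/2}R(f).
\end{equation}
Long Poisson trains have $R\to1$ for $f\ne0$. If the cells are drawn independently from one ensemble, as in Ref.~\cite{gliske}, their summed train has expected spectrum
\begin{equation}
N_C(n+1)R(f)+N_C(N_C-1)|\av{F(f)}|^2,
\label{eq:pooled}
\end{equation}
so $R$ is a lower bound for its signal-to-noise ratio. We maximize over a band because a bimodal population need have no peak at $f=1$ itself. Below, $C$ denotes an absolute constant that may change from line to line, and $c_0>0$ is a sufficiently small absolute constant.

Our aim is to compare every population with the toy example of the same $c\le c_0$. Define
\[
\varphi(a)=(a-a_1)(a_2-a),\qquad W(f)=\varphi(1/f)/f .
\]
Let $w$ equal $W$ on the band $[1/a_2,1/a_1]$ and vanish elsewhere. Then $w\ge0$, and $w\ge W$ for $f>0$. We will show that every individual train satisfies
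\begin{equation}
Q(t):=\int w\,|F|^2\,df\ \ge\ \sum_{k=1}^n\varphi(\tau_k)-C(c^4n+1).
\label{eq:key}
\end{equation}
The right side does not depend on the order of the intervals. Call a train \emph{tame} if all its intervals lie in $[3/4,5/4]$. The proof has four steps.

First, we bound the effect of editing a train. Let $D(t,\tilde t)$ be the Victor--Purpura distance \cite{victor}: the least cost of turning one train into the other, if inserting or deleting a spike costs $1$ and moving it by $x$ costs $|x|$. Consider any weight $w\ge0$ whose kernel $K(x)=\int w(f)\cos(2\pi fx)\,df$ obeys
\[
|K(x)|+|K'(x)|\le Bc\,(1+c|x|)^{-2}.
\]
If $\tilde t$ is tame, then $v(x)=\sum_jK(x-\tilde t_j)$ and $v'(x)$ are bounded by $CB$. Expanding $\int w|F-\tilde F|^2\ge0$ gives, for any $t$,
\begin{align}
Q(t)-Q(\tilde t)&\ge2\sum_k v(t_k)-2\sum_jv(\tilde t_j)\nonumber\\
&\ge-CB\,D(t,\tilde t).
\label{eq:edit}
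\end{align}
For our weight, $w$ and $fw$ are continuous, are $O(c^2)$, and vanish outside an interval of length $O(c)$. Their derivatives have total variation $O(c)$. Two integrations by parts give $|K|+|K'|\le C\min(c^3,c/x^2)$, so we may take $B=Cc^2$.

Second, we treat tame trains whose intervals change slowly. Fix a smooth cutoff $0\le\chi\le1$, equal to one on $[4/5,4/3]$ and supported in $(1/2,3/2)$. Then $\chi W\le w$. The kernel $G(x)=\int\chi W\cos(2\pi fx)\,df$ is a Schwartz function, with bounds independent of $c$. For $a\in[3/4,5/4]$ the only multiple of $1/a$ in the support of $\chi$ is $1/a$, so Poisson summation gives
\begin{equation}
\sum_{m\in\mathbb Z}G(ma)=\frac{W(1/a)}{a}=\varphi(a).
\label{eq:poisson}
\end{equation}
On the other hand,
\[
Q(t)\ge(n+1)G(0)+2\sum_{m\ge1}\sum_{j=0}^{n-m}G(t_{j+m}-t_j).
\]
The argument $t_{j+m}-t_j$ is the mean of the numbers $m\tau_i$ with $j<i\le j+m$. We expand $G$ about this mean, so that the linear terms cancel. With $\Delta_i=\tau_{i+1}-\tau_i$ and $G_m=\sup_{x\ge3m/4}(|G|+|G''|)$, the Cauchy--Schwarz inequality gives
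\begin{multline*}
\Big|G(t_{j+m}-t_j)-\frac1m\sum_{i=j+1}^{j+m}G(m\tau_i)\Big|\\
\le m^3G_m\sum_{i=j+1}^{j+m-1}\Delta_i^2 .
\end{multline*}
On summing over $j$, each $\Delta_i^2$ occurs at most $m$ times. Each $G(m\tau_i)$ receives total weight one, except for at most $2m$ indices near the ends, which receive less. Since $\sum_m m^4G_m\le C$, Eq.~\eqref{eq:poisson} yields an absolute constant $C_1$ such that every tame train satisfies
\begin{equation}
Q(t)\ge\sum_k\varphi(\tau_k)-C_1\sum_k\Delta_k^2-C_1 .
\label{eq:slow}
\end{equation}

Third, we remove the term in $\Delta_k$ by smoothing. Given a tame train, let $\tilde\tau$ minimize Whittaker's functional \cite{whittaker}
\[
\sum_{k=1}^n(\tau_k-\tilde\tau_k)^2+C_1\sum_{k=1}^{n-1}\tilde\Delta_k^2,
\]
where $\tilde\Delta_k=\tilde\tau_{k+1}-\tilde\tau_k$, and set $\tilde t_0=t_0$. Clipping to $[3/4,5/4]$ increases neither sum, so the unique minimizer is tame. With $\tilde\Delta_0=\tilde\Delta_n=0$, it satisfies $\tau_k-\tilde\tau_k=C_1(\tilde\Delta_{k-1}-\tilde\Delta_k)$. Summation gives
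\[
t_k-\tilde t_k=-C_1\tilde\Delta_k,\qquad
\sum_k(\tau_k-\tilde\tau_k)\tilde\tau_k=C_1\sum_k\tilde\Delta_k^2 .
\]
Smoothing thus preserves the total length and lowers the sum of squared intervals by at least $2C_1\sum\tilde\Delta_k^2$. It raises $\sum\varphi$ by the same amount. Applying Eq.~\eqref{eq:slow} to $\tilde t$ and then Eq.~\eqref{eq:edit},
\[
Q(t)\ge\sum_k\varphi(\tau_k)-C_1+\sum_k\big(C_1\tilde\Delta_k^2-Cc^2|\tilde\Delta_k|\big).
\]
Each term of the last sum is at least $-Cc^4$. This proves Eq.~\eqref{eq:key} for tame trains.

Fourth, we allow bursts and pauses. Call $\tau_k$ \emph{bad} if $|\tau_k-1|>1/4$, and let $V$ be the sum of $(\tau_k-1)^2$ over bad intervals. There are at most $16V$ of them. Delete the spike $t_j$ whenever one of $\tau_{j-15},\dots,\tau_j$ exists and is bad. Each resulting hole between two retained spikes begins with a bad interval and ends with $16$ good ones, so its length $\Lambda$ is at least $12$. Divide it into $m$ equal intervals, where $m$ is an integer nearest to $\Lambda$. This gives a tame train $t^*$.

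The new intervals in a hole contribute $(\Lambda-m)^2/m\le1/48$ to $\sum(\tau_k-1)^2$, and all bad intervals have disappeared. That sum therefore falls by at least $V/2$. At most $17$ intervals are removed for each bad one, and a bad interval has $|\tau_k-1|\le4(\tau_k-1)^2$. Hence the removed and inserted intervals have number and total length at most $CV$, and
\begin{equation}
D(t,t^*)\le CV .
\label{eq:clean}
\end{equation}
By Eq.~\eqref{eq:H0},
\[
\varphi(\tau)=\varphi(1)+2c^2(\tau-1)-(\tau-1)^2,
\]
with $\varphi(1)=O(c^2)$. So passing to $t^*$ raises $\sum\varphi$ by at least $V/2-Cc^2V$. The tame case and Eqs.~\eqref{eq:edit} and \eqref{eq:clean} now give
\[
Q(t)\ge\sum_k\varphi(\tau_k)+(\tfrac12-Cc^2)V-C(c^4n+1).
\]
For $c\le c_0$ the middle term is nonnegative, which proves Eq.~\eqref{eq:key}.

It remains to average. Because $\varphi$ is quadratic, $\av{\varphi(\tau)}$ has the same value as in the toy example:
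\begin{equation}
\varphi(1)-c^2=H_0\int_{a_1}^{a_2}\varphi(a)\frac{da}a=H_0(c)\int w\,df .
\label{eq:dual}
\end{equation}
Also $\int w\,df$ is of order $c^3$. We have proved our main result.

\begin{theorem}\label{th:main}
Every population with $0<c\le c_0$ satisfies
\begin{equation}
H\ \ge\ \frac{\int wR\,df}{\int w\,df}\ \ge\ \frac1{\sqrt{12}\,c}-Cc-\frac{C}{nc^3}.
\label{eq:main}
\end{equation}
By the toy example, the least peak height in the limit of long trains is therefore $1/(\sqrt{12}\,c)+O(c)$.
\end{theorem}

The bound concerns an average over a band of width $O(c)$, so it cannot be met by a thin spike of negligible area. It does not exclude further power at other frequencies. If all intervals exceed a refractory period $\tau_r$, however, the mean value theorem of Montgomery and Vaughan \cite{mv} gives $\int_{1/2}^{3/2}R\,df\le1+1/\tau_r$. For fixed $\tau_r$, heights of order $1/c$ then occupy only a fraction $O(c)$ of this range.

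We have not computed $C$ or $c_0$. There is a weaker bound that is explicit and holds for every $c>0$:
\begin{equation}
\frac1\pi\int_{-\infty}^{\infty}\frac{c\,R(f)\,df}{(f-1)^2+c^2}\ \ge\ \frac1{7c+1/n}.
\label{eq:explicit}
\end{equation}
To see it, put $z_k=e(t_k)$ and $\Gamma_{jk}=e^{-2\pi c|t_j-t_k|}$. The left side is $\av{z^\dagger\Gamma z}/(n+1)$. The matrix $\Gamma$ is the covariance of a Gaussian Markov chain with correlations $r_k=e^{-2\pi c\tau_k}$, so
\begin{align*}
z^\dagger\Gamma^{-1}z&=1+\sum_k\frac{|z_k-r_kz_{k-1}|^2}{1-r_k^2}\\
&=1+\sum_k\Big[\tanh(\pi c\tau_k)+\frac{2\sin^2\pi\tau_k}{\sinh2\pi c\tau_k}\Big].
\end{align*}
We have $\sin^2(\pi\tau)/\tau\le\frac{32}{27}\pi^2(\tau-1)^2$. This is clear for $\tau\ge1$, and for $\tau=1-a$ it follows from $\sin\pi a\le\pi a(1-a^2)$. Hence $\av{z^\dagger\Gamma^{-1}z}\le1+\frac{59}{27}\pi cn\le1+7cn$. The Cauchy--Schwarz inequality $(n+1)^2\le\av{z^\dagger\Gamma z}\av{z^\dagger\Gamma^{-1}z}$ gives Eq.~\eqref{eq:explicit}.

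We next compare heterogeneity with jitter. Theorem~\ref{th:main} shows that, up to its error terms, no form of variability lowers the peak further than heterogeneity can. Conversely, anything that lowers it as far must look like heterogeneity over any fixed multiple of the coherence time $1/c$.

\begin{theorem}\label{th:rigid}
Take a sequence of populations with $c\to0$ and $nc\to\infty$. Then $\liminf cH\ge1/\sqrt{12}$. Suppose $cH\to1/\sqrt{12}$, and fix $A>0$. Let $\mu_A$ and $v_A$ be the mean and variance of the intervals within a randomly chosen window of $\lfloor A/c\rfloor$ consecutive intervals. Then $\av{v_A}=o(c^2)$, and $(\mu_A-1)/c$ converges in law to the uniform distribution on $[-\sqrt3,\sqrt3]$.
\end{theorem}

To prove this, extend each train by unit intervals at both ends and choose $J$ uniformly in $\{0,\dots,n\}$. Define $\Theta_c(cm)=t_{J+m}-t_J-m$ for integer $m$, and interpolate linearly. Since $\av{\Theta_c'(x)^2}\le1$, these random functions are tight for locally uniform convergence. Pass to any subsequence along which $\Theta_c\to\Theta$ in law and $cH\to h<\infty$. Then $\av{\Theta(x)^2}\le x^2$, and $\Theta$ has stationary increments because $nc\to\infty$. For $U=e(\Theta)$, Bochner's theorem gives a probability measure $\rho$ with
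\[
\av{U(x)\overline{U(y)}}=\int e(-(x-y)\xi)\,\rho(d\xi).
\]
From $1-\Re\av{U(x)}\le2\pi^2x^2$ and Fatou's lemma, $\int\xi^2d\rho\le1$.

We claim that $\rho$ has density at most $h$. Let $g\ge0$ be smooth with compact support, put $\kappa(x)=\int g(\xi)e(\xi x)d\xi$, and use the weight $g((f-1)/c)$ in $Q$. Equation~\eqref{eq:edit} holds with $B$ depending only on $g$. As $\av V\le nc^2$, Eq.~\eqref{eq:clean} gives $\av{Q(t)}\ge\av{Q(t^*)}-o(n)$, where
\[
Q(t^*)=\sum_k\sum_j c\,\kappa\big(c(t^*_j-t^*_k)\big)\,e(t^*_j-t^*_k).
\]
Fix $M\ge1$. Since $t^*$ is tame, the terms with $|j-k|>M/c$ contribute $O(1/M)$ for each $k$. In either train only $O((1+V)M/c)$ spikes lie within $M/c$ steps of an edit or an end, and on average this is $o(n)$. Up to $O(1/M)+o(1)$, the quantity $\av{Q(t^*)}/n$ therefore equals
\[
\Big\langle\sum_{|m|\le M/c}c\,\kappa\big(cm+c\Theta_c(cm)\big)\,e(\Theta_c(cm))\Big\rangle .
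\]
Letting $c\to0$ and then $M\to\infty$ gives $\int\kappa(x)\av{U(x)}dx=\int g\,d\rho$. But $\av{Q(t)}\le(n+1)cH\int g$, which proves the claim.

A probability density bounded by $h$ has second moment at least $1/(12h^2)$, with equality only if it is uniform on $[-1/(2h),1/(2h)]$. Thus $h\ge1/\sqrt{12}$, and equality makes $\rho$ uniform on $[-\sqrt3,\sqrt3]$.

In that case $\av{|\int U\psi\,dx|^2}=\int|\hat\psi|^2d\rho=0$ for every Schwartz function $\psi$ whose transform vanishes on this interval. Using countably many $\psi$, we see that almost every path $U$ has a compactly supported Fourier transform. We now use the classical fact that a band-limited signal of constant modulus is a pure tone. Indeed, by the Paley--Wiener--Schwartz theorem $U$ extends to an entire function of exponential type. The identity $U(z)\overline{U(\bar z)}=1$ extends from the real axis, so $U$ has no zeros, and by Hadamard's theorem it is an exponential.

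Hence $\Theta(x)=Yx$, where $-Y$ has law $\rho$. It follows that $(\mu_A-1)/c\to Y$ in law; the windows that overlap an end have probability $o(1)$. Finally,
\[
\av{v_A}/c^2\le1-\av{(\mu_A-1)^2}/c^2+o(1),
\]
and the right side has upper limit at most $1-\av{Y^2}=0$.\done

For renewal neurons the answer is exact. Let each cell draw an interval law of any shape from a fixed ensemble, and then fire with independent intervals. If that law has mean $\mu$ and variance $\sigma^2$, put $\sigma_\mu^2=\av{(\mu-1)^2}$ and $\jit^2=\av{\sigma^2}$, so that $c^2=\sigma_\mu^2+\jit^2$.

\begin{theorem}\label{th:renewal}
There is an absolute constant $C_2$ such that every renewal population with $0<c\le c_0$ satisfies
\[
\liminf_{n\to\infty}H\ \ge\ H_0\big(\sigma_\mu+C_2\jit^2\big)\ \ge\ H_0(c).
\]
The toy example attains $H_0(c)$, and the second inequality is strict if $\jit>0$.
\end{theorem}

For the proof, form $\varphi$, $W$ and $w$ with a parameter $b\in(0,c_0]$ in place of $c$. We show that, for an absolute $C_2\ge1$, each interval law obeys
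\begin{equation}
\liminf_{n\to\infty}\frac{\mathbb E\,Q(t)}{n+1}\ge\varphi(\mu)-C_2b\sigma^2 .
\label{eq:ren}
\end{equation}
This is trivial if $\varphi(\mu)\le b\sigma^2$. Otherwise $a_1<\mu<a_2$ and $\sigma^2\le Cb$. Define $G$ as in the second step, but with a cutoff that is a fixed smooth, compactly supported function of $(f-1)/b$, equal to one on the band. Then $|G|+|G''|\le Cb^3(1+b|x|)^{-3}$, and Eq.~\eqref{eq:poisson} holds at $a=\mu$.

Let $T_m$ be a sum of $m$ intervals. Taylor's formula gives
\begin{multline*}
|\mathbb E\,G(T_m)-G(m\mu)|\le Cb^3(1+bm)^{-3}m\sigma^2\\
+Cb^3m^2\,\mathbb P(T_m<m\mu/2).
\end{multline*}
The last event requires at least $m/4$ intervals shorter than $2\mu/3$. By Chebyshev's inequality and independence, its probability is at most $2^m(9\sigma^2/\mu^2)^{\lceil m/4\rceil}$. Since $\sigma^2$ is small, the errors sum over $m$ to at most $Cb\sigma^2$. The lower bound for $\mathbb E\,Q(t)/(n+1)$ furnished by $G$ is a Ces\`aro sum of $G(0)+2\sum_m\mathbb E\,G(T_m)$, so Eq.~\eqref{eq:ren} follows.

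Now choose $b=\sigma_\mu+C_2\jit^2$. We may assume $2C_2c_0<1$. Since $c-\sigma_\mu\ge\jit^2/(2c)$, we have $b\le c$, strictly if $\jit>0$. Averaging Eq.~\eqref{eq:ren} with Fatou's lemma gives
\begin{align*}
\liminf_{n\to\infty}\int wR\,df&\ge\varphi(1)-\sigma_\mu^2-C_2b\jit^2\\
&\ge\varphi(1)-b^2 .
\end{align*}
By Eq.~\eqref{eq:dual}, the last expression is $H_0(b)\int w\,df$.\done

A small $c$ is not the only way for a histogram to force a peak, since a cell may skip cycles and still keep time. Let $\|x\|$ be the distance from $x$ to the nearest integer, and define
\[
\delta(f)=\av{\|f\tau\|}.
\]
This depends only on the histogram. It measures the mean distance, in cycles, of an interval from the multiples of $1/f$.

\begin{theorem}\label{th:hist}
Fix a histogram with mean $1$ and $c\le1$, and a set $\mathcal B$ of frequencies with $\delta=\inf_{f\in\mathcal B}\delta(f)>0$. Let $n\ge\delta^{-2}$.

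(a) If $\delta\le c_0$, every population with this histogram has $R(f)\ge1/(C\delta)$ at some $f$ within distance $C\delta$ of $\mathcal B$.

(b) Some population of independent cells with this histogram has $R(f)\le C\delta^{-1}\log(1/\delta)$ for all $f\in\mathcal B$.

(c) There are such histograms and sets $\mathcal B$, with $\delta$ arbitrarily small, for which every population has $\sup_{\mathcal B}R\ge(C\delta)^{-1}\log(1/\delta)$.
\end{theorem}

The toy example with $\mathcal B=\{1\}$ has $\delta$ of order $c$, so (a) is of the best possible order. Part (c) says the same of (b).

For (a), choose $f_0\in\mathcal B$ with $\delta(f_0)\le2\delta$. For each train let $\theta$ be continuous, linear between spikes and constant outside the train, with $\theta(t_k)\equiv f_0t_k$ modulo one and $|\theta(t_k)-\theta(t_{k-1})|=\|f_0\tau_k\|$. Let $A$ be a large absolute constant, and let $\Omega$ be the set of $x$ such that $|\theta(x')-\theta(x)|\le A\delta|x'-x|$ for all $x'$. Since $\av{\int|\theta'|}\le2n\delta$, the Hardy--Littlewood maximal inequality gives $\av{|\mathbb R\setminus\Omega|}\le Cn/A$.

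Put $\gamma=A^2\delta$, which is at most one if $c_0$ is small. Let $p(x)=\gamma p_1(\gamma x)$, where $p_1$ is a fixed Schwartz probability density with transform supported in $[-1,1]$. Define
\[
S(x)=\sum_kp(x-t_k)\,e(-f_0t_k).
\]
For $x\in\Omega$, taking the real part of $e(\theta(x))S(x)$ gives
\[
|S(x)|\ge\sum_kp(x-t_k)\big(1-2\pi A\delta|x-t_k|\big).
\]
The subtracted terms have total integral at most $Cn/A$. In the positive terms we keep only the spikes with $\tau_k\ge1/2$. By the Paley--Zygmund inequality and $c\le1$, there are at least $n/8$ of them on average. They are separated by at least $1/2$, so their sum is bounded by $C$ for every $x$.

Let $I=[t_0-C/\gamma,\,t_n+C/\gamma]$, with $C$ so large that $I$ holds half the mass of each $p(x-t_k)$. Integrating over $I\cap\Omega$ gives
\[
\Big\langle\int_I|S|\,dx\Big\rangle\ge\frac n{16}-\frac{Cn}A\ge\frac n{32}.
\]
Also $\av{|I|}\le2n$. By the Cauchy--Schwarz inequality $\av{\int|S|^2}\ge n/C$. Since $\hat S(\xi)=\hat p(\xi)F(f_0+\xi)$, Plancherel's theorem gives $\int_{|f-f_0|\le\gamma}R\,df\ge1/C$, and (a) follows.

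For (b), let a cell draw an interval $a$ from the histogram, repeat it $\ell$ times, and then start afresh. The run length $\ell$ is independent of $a$, with probabilities proportional to $\ell^{-2}$ on $1\le\ell\le L=\lceil1/\delta\rceil$. Every interval has the required law. Moreover $\av{\ell^2}\le L$ and $1\le\av\ell\le1+\log L$.

Fix $f\in\mathcal B$, and for one run put
\[
Z=e(-f\ell a),\qquad X=\sum_{j=0}^{\ell-1}e(-fja).
\]
If $y=\|fa\|\ge\delta/2$, then all lengths $\ell\le1/(2y)$ are allowed, and for them $1-\Re Z\ge8\ell^2y^2$. The mean of $1-\Re Z$ over $\ell$ is then at least $(48/\pi^2)y^2\lfloor1/(2y)\rfloor\ge y$. Hence $1-\Re\av Z\ge\delta/2$.

Set $\beta=\av X/(1-\av Z)$ and $X^\circ=X-\beta(1-Z)$. Then $\av{X^\circ}=0$ and $|\beta|\le2\av\ell/\delta$. Using $\av{|1-Z|^2}=2(1-\Re\av Z)$, we get
\[
\av{|X^\circ|^2}\le2L+8\av\ell^2/\delta .
\]
Let $N$ be the first number of runs containing at least $n+1$ intervals, and let $\Pi_i=Z_1\cdots Z_i$. Up to a phase factor and an error of modulus at most $L$, the transform $F(f)$ equals
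\[
\sum_{i\le N}\Pi_{i-1}X_i=\sum_{i\le N}\Pi_{i-1}X_i^\circ+\beta(1-\Pi_N).
\]
The sum on the right is a stopped martingale, with second moment $\av N\av{|X^\circ|^2}$. Wald's identity gives $\av N\le(n+L)/\av\ell$. Thus
\[
R(f)\le\frac{C\av\ell}\delta+\frac{C\av\ell^2}{n\delta^2}\le\frac{C\log(1/\delta)}\delta .
\]

For (c), fix a small $\varepsilon>0$. Take a histogram of mean one that is uniform on $q$ rationally independent numbers $x_1,\dots,x_q\in[3/4,5/4]$. Choose $y$ uniformly among the powers of two in $[8\varepsilon,1/4]$. Given $y$, let $Y_1,\dots,Y_q$ be independent, equal to each of $\pm y$ with probability $2\varepsilon/y$ and otherwise zero. If a block of $m$ intervals contains $x_i$ exactly $m_i$ times, then
\[
\mathbb E\Big[1-\cos2\pi\sum_im_iY_i\,\Big|\,y\Big]\le\frac{8\varepsilon}y\sum_i\min(1,\pi^2m_i^2y^2).
\]
The sum of the right side over dyadic $y$ is at most $C\varepsilon m$. Its average is therefore at most $C\varepsilon'm$, where $\varepsilon'=\varepsilon/\log(1/\varepsilon)$.

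For large $q$, the mean of the $|Y_i|$ lies in $[3\varepsilon,5\varepsilon]$ with probability at least $1/2$. Condition on this event, which at most doubles the bound. For each outcome, Kronecker's theorem gives a frequency $f_Y\ge1$ with $\|f_Yx_i-Y_i\|\le\varepsilon^2$ for all $i$. Let $\mathcal B$ consist of the frequencies within $\varepsilon$ of some $f_Y$. Since $\delta(f)$ is $1$-Lipschitz, $\varepsilon\le\delta\le6\varepsilon$. Every train made of the $x_i$ satisfies
\[
\mathbb E\cos2\pi f_Y(t_j-t_k)\ge1-C\varepsilon'|j-k| .
\]
Fix a smooth, even, nonzero $g\ge0$, supported in $[-1,1]$, whose transform $\kappa$ is nonnegative. For $1/n\le\gamma\le1$,
\begin{align*}
&\mathbb E\int g\Big(\frac{f-f_Y}\gamma\Big)|F(f)|^2df\\
&\quad\ge\sum_{j,k}\gamma\kappa(\gamma(t_j-t_k))\,(1-C\varepsilon'|j-k|)\\
&\quad\ge n\,(1/C-C\varepsilon'/\gamma).
\end{align*}
Take $\gamma$ to be a large constant times $\varepsilon'$. For small $\varepsilon$ we then have $1/n\le\gamma\le\varepsilon$, and averaging over the population gives $\sup_{\mathcal B}R\ge1/(C\varepsilon')$.\done

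To pass from spikes to the LFP, each train is convolved with an action potential or synaptic waveform. A common waveform multiplies the signal and the Poisson reference by the same factor, so their ratio is unchanged wherever that factor is nonzero. By Eq.~\eqref{eq:pooled}, our lower bounds hold for the LFP of independent cells drawn from one ensemble. In the toy example and in Theorem~\ref{th:hist}(b), $|\av F|=O(\log n)$ at the frequencies concerned. For fixed $N_C$ the cross term is then negligible in long trains, and the upper bounds hold for the LFP too.

Coupling can suppress the peak of the plain sum of the trains, while a random subpopulation retains it \cite{kirillov}. Unequal recording amplitudes retain it in the same way. Let cell $i$ be recorded with gain $\alpha_i$. Suppose the gains are independent of one another and of the spikes, with mean $\bar\alpha$ and variance $\sigma_\alpha^2$. For any dependence between the cells,
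\[
\mathbb E\Big|\sum_i\alpha_iF_i\Big|^2=\bar\alpha^2\,\mathbb E\Big|\sum_iF_i\Big|^2+\sigma_\alpha^2N_C(n+1)R .
\]
The Poisson level is now $(\bar\alpha^2+\sigma_\alpha^2)N_C(n+1)$. Each lower bound on $R$, multiplied by $\sigma_\alpha^2/(\bar\alpha^2+\sigma_\alpha^2)$, therefore bounds the expected signal-to-noise ratio of an arbitrarily coupled network.

These results give three conclusions about long spike trains. First, for small $c$ the mechanism of Ref.~\cite{gliske} needs neither Gaussian nor independent intervals: the histogram alone guarantees a peak of about $0.29/c$ times the Poisson level, and no larger constant can be guaranteed. Second, as $c\to0$ uniform heterogeneity is the most destructive form of variability at a given variance, and among renewal neurons jitter enters the bound only through its square. Third, for $c\le1$ the kind of quasi-periodicity that forces a tall peak is measured by $\delta(f)$, up to a logarithm. We have not determined the largest $c$ at which some peak is still unavoidable. It is at most $1/\sqrt6$, because placing one spike uniformly and independently in each unit interval gives that value of $c$ and the limiting spectrum $1-(\sin\pi f/\pi f)^2$. Both $c$ and $\delta(f)$ can be measured from single units, which allows the asynchronous contribution to a rhythm to be bounded from below without fitting a model of the cells.

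\end{document}
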